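# A SHORT PROOF OF THE FEINBERG–SHWARTZ THEOREM ON CONSTRAINED DISCOUNTED DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns discounted Markov Decision Processes with $M$ inequality constraints. States are countable, action sets are compact, transition probabilities are continuous, and rewards are upper semicontinuous and bounded above. Feinberg and Shwartz (1996) proved that a feasible problem has optimal policies of two kinds. The first is randomized stationary and uses at most $M$ additional actions. The second also uses at most $M$ additional actions, randomizes at most $M$ times, and is eventually nonrandomized and stationary.

We give a short proof of both statements under the original assumptions. An extreme optimal occupation measure is treated as a budget, and a dimension count shows that it involves at most $M$ additional actions. Spending on the actions of each state proportionally gives the first policy. Spending on them one after another gives the second, with an explicit bound on the epoch at which it becomes stationary.

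*AMS subject classification:* Primary: 90C40.

*Key words:* Discounted Markov decision processes, constraints, occupation measures, limited randomization.

## 1. Introduction.

The subject of this paper is problem (2.2)–(2.3), in which one expected discounted reward of a Markov Decision Process (MDP) is maximized while $M$ others are kept above given levels. Feinberg and Shwartz (1996), Theorem 2.1, showed that a feasible problem has (i) an optimal $M$-randomized stationary policy and (ii) an optimal strong $(M,N)$-policy for some finite $N$. These terms are defined in Section 2.

Their proof passes through some twenty intermediate statements. It describes the Pareto faces of the performance set by chains of supporting hyperplanes, identifies these faces with submodels, and approximates their extreme points by stopped policies. It then reduces the problem to a finite semi-Markov model, where an earlier theorem of Feinberg and Shwartz (1995) applies. Statement (ii) requires a further application of (i) to a model with time added to the state. We know of no other proof of (ii) in this generality. Iyer and Hemachandra (2010) improved the accompanying algorithm.

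We work instead with occupation measures and their extreme points, following Borkar (1988, 2002); see also Altman (1999). In that approach one commonly shows that extreme occupation measures come from nonrandomized policies, and then uses a theorem such as that of Dubins (1962) to obtain an optimal mixture of $M+1$ of them. Mixtures in general state spaces were studied by Feinberg and Rothblum (2012) and Piunovskiy and Zhang (2024). Dufour and Prieto-Rumeau (2025) described the faces of the set of occupation measures.

The work closest to our proof of (i) is López-Caro, Jonsson and Calvo-Fullana (2026). For nonstationary Borel models, they combine a Dubins-type decomposition with local two-sided perturbations of a policy and a dimension count. They obtain an optimal Markov policy with at most $M$ additional actions over all state-time pairs. That conclusion provides neither a stationary tail nor a bound on the number of actions used at a state over time. Lemma 4.2 below uses the same kind of perturbation and count. We apply them to measures summed over time, where identity (4.2) gives linear independence without a preliminary decomposition.

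The main simplification is in (ii), for which we write the policy down; see (4.4). Using actions in turn in place of randomizing is an old idea. It appears in the round-robin policies of Ross (1989) for average rewards, and in the switching policies of Feinberg (2004) for continuous time, where the clock restarts at each jump. Our clock is the expected discounted time accumulated at a state, and it never restarts. The construction is justified by Lemma 3.2. This lemma adapts to nonstationary policies the familiar induction showing that a stationary policy yields the minimal solution of its balance equations. To our knowledge, construction (4.4) and the resulting proof of (ii) are new.

No theorem about MDPs is quoted in the proof. Beyond elementary measure theory and linear algebra, we need only three textbook facts, stated in the Appendix.

Section 2 contains the model and the theorem. Section 3 introduces budgets, and Section 4 proves the theorem. Section 5 turns the proof into an algorithm for finite models.

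## 2. Problem Formulation and Main Result.

Let $\mathbb N_0=\{0,1,\ldots\}$ and $M\in\mathbb N_0$. The MDP has a countable state space $\mathbf X$, nonempty action sets $\mathbf A(y)$ in a metric space $\mathbf A$, transition probabilities $p(z|y,a)$, rewards $r_0,\ldots,r_M$ with values in $[-\infty,\infty)$, and a discount factor $\beta\in[0,1)$. The initial state $x$ is fixed.

**Assumptions.** Each $\mathbf A(y)$ is compact. Each $p(z|y,a)$ is continuous in $a$, and $\sum_z p(z|y,a)=1$. The rewards $r_m(y,a)$ are upper semicontinuous in $a$ and have a common finite upper bound.

A policy $\pi$ draws the action $a_n\in\mathbf A(x_n)$ from a distribution that depends measurably on the history $x_0a_0\ldots x_n$. Write $\mathbb P^\pi$ for the law of the trajectory started at $x$, and $\mathbb E^\pi$ for the expectation. Set

$$V_m(\pi)=\mathbb E^\pi\sum_{n=0}^\infty\beta^n r_m(x_n,a_n),\qquad m=0,\ldots,M. \tag{2.1}$$

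For real numbers $c_1,\ldots,c_M$, the problem is to

$$\text{maximize}\quad V_0(\pi) \tag{2.2}$$

$$\text{subject to}\quad V_m(\pi)\ge c_m,\qquad m=1,\ldots,M, \tag{2.3}$$

over all policies. The optimal value may be $-\infty$. Subtracting a constant $C$ from all rewards and $C/(1-\beta)$ from all $c_m$ gives an equivalent problem, so we assume that $r_m\le0$.

A policy is *randomized Markov* if it draws $a_n$ from a distribution $\pi_n(\cdot|x_n)$. It is *randomized stationary* if moreover $\pi_n$ does not depend on $n$. A *stationary* policy $\phi$ always takes the action $\phi(y)$ at $y$.

A *submodel* $B$ is a family of nonempty compact sets $B(y)\subseteq\mathbf A(y)$. Its *index* is $\sum_y(|B(y)|-1)$, which may be infinite. A randomized stationary policy is *$k$-randomized* if its actions are confined to a submodel of index at most $k$. A randomized Markov policy $\sigma$ is a *strong $(k,N)$-policy* if

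(a) its actions are confined to a submodel of index at most $k$,

(b) $\sum_{n=0}^\infty\sum_{y\in\mathbf X}\big(|\operatorname{supp}\sigma_n(\cdot|y)|-1\big)\le k$,

(c) there is a stationary policy $\phi$ with $\sigma_n(\phi(y)|y)=1$ for all $y$ and all $n\ge N$.

**Theorem 2.1** (Feinberg and Shwartz 1996). *Suppose that some policy satisfies (2.3). Then the optimal policies for (2.2)–(2.3) include*

(i) *an $M$-randomized stationary policy,*

(ii) *a strong $(M,N)$-policy with $N<\infty$.*

The idea behind (ii) is already visible in the one-state example of Feinberg and Shwartz (1996).

**Example 2.2.** There is one state and $\beta=1/2$. Action $b$ earns $(r_0,r_1)=(1,0)$, action $b'$ earns $(0,1)$, and $c_1=4/3$. The epochs carry weights $1,\frac12,\frac14,\ldots$, and a policy is optimal exactly when it spends expected weight $4/3$ on $b'$ and $2/3$ on $b$.

One way to do this is to choose $b'$ with probability $2/3$ at every epoch. Another is to exhaust the budget of $b'$ first: choose it at epoch 0, choose it with probability $2/3$ at epoch 1, and never choose it again. With several states, the order of spending affects the motion of the process. Lemma 3.2 shows that it does not affect the totals.

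## 3. Occupation Measures as Budgets.

The main result of this section is Lemma 3.2. The routine proof of Lemma 3.1 is in the Appendix.

Let $\mathbf K=\{(y,a):y\in\mathbf X,\ a\in\mathbf A(y)\}$. For a finite signed measure $\mu$ on $\mathbf K$, let $\mu(y,\cdot)$ be its part on $\mathbf A(y)$, and put

$$\mu(y)=\mu(y,\mathbf A(y)),\qquad P\mu(y)=\int_{\mathbf K}p(y|\cdot)\,d\mu,\qquad R_m(\mu)=\int_{\mathbf K}r_m\,d\mu .$$

The last expression is used when $\mu\ge0$ or $r_m$ is $|\mu|$-integrable. For a policy $\pi$ and $n\le\infty$, define

$$Q^\pi_n(y,E)=\sum_{0\le t<n}\beta^t\,\mathbb P^\pi(x_t=y,\ a_t\in E).$$

The *occupation measure* of $\pi$ is $Q^\pi=Q^\pi_\infty$. It has mass $(1-\beta)^{-1}$, and $V_m(\pi)=R_m(Q^\pi)$ by monotone convergence. Conditioning on the previous state and action gives

$$Q^\pi_{n+1}(y)=\mathbf 1\{y=x\}+\beta PQ^\pi_n(y),\qquad n\le\infty. \tag{3.1}$$

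Call a nonnegative measure $Q$ on $\mathbf K$ a *budget* if

$$Q(\mathbf K)\le(1-\beta)^{-1}\qquad\text{and}\qquad Q(y)\ge\mathbf 1\{y=x\}+\beta PQ(y)\quad\text{for all }y\in\mathbf X. \tag{3.2}$$

By (3.1), every occupation measure is a budget. Let $\mathcal Q$ be the set of budgets, with the topology of weak convergence of each $Q(y,\cdot)$. Because (3.2) consists of inequalities, the next lemma needs no tightness argument.

**Lemma 3.1.** *The set $\mathcal Q$ is a compact convex subset of a Hausdorff locally convex space, and $R_0,\ldots,R_M$ are upper semicontinuous on it.*

The next lemma concerns policies that never overdraw an action while its state is within budget. Such a policy spends the budget exactly.

**Lemma 3.2.** *Let $Q\in\mathcal Q$, and let $\sigma$ be a policy such that, for all $n\in\mathbb N_0$ and $y\in\mathbf X$,*

$$Q_n^\sigma(y)\le Q(y)\quad\Longrightarrow\quad Q^\sigma_n(y,\cdot)\le Q(y,\cdot). \tag{3.3}$$

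*Then $Q^\sigma=Q$.*

**Proof.** We have $Q_0^\sigma=0\le Q$. If $Q^\sigma_n\le Q$, then (3.1) and (3.2) give

$$Q^\sigma_{n+1}(y)\le\mathbf 1\{y=x\}+\beta PQ(y)\le Q(y)$$

for every $y$, so $Q^\sigma_{n+1}\le Q$ by (3.3). Hence $Q^\sigma\le Q$. Since $Q^\sigma(\mathbf K)=(1-\beta)^{-1}\ge Q(\mathbf K)$, the two measures are equal. ■

For $Q\in\mathcal Q$, define a randomized stationary policy $\psi$ by $\psi(\cdot|y)=Q(y,\cdot)/Q(y)$ when $Q(y)>0$. When $Q(y)=0$, let $\psi(\cdot|y)$ be any point mass in $\mathbf A(y)$. We call $\psi$ the *proportional policy* of $Q$. The sets $B(y)=\operatorname{supp}\psi(\cdot|y)$ form the *submodel of $Q$*, and their index is the *index of $Q$*.

**Corollary 3.3.** *Every budget $Q$ is the occupation measure of its proportional policy $\psi$.*

**Proof.** Condition (3.3) holds because $Q_n^\psi(y,\cdot)=Q_n^\psi(y)\psi(\cdot|y)$ and $Q(y,\cdot)=Q(y)\psi(\cdot|y)$. ■

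For occupation measures $Q$, this corollary is the well-known Lemma 3.1 of Borkar (1988).

## 4. Extreme Budgets and Optimal Policies.

Let

$$\mathcal F=\{Q\in\mathcal Q:\ R_m(Q)\ge c_m,\ m=1,\ldots,M\}.$$

We derive Theorem 2.1 from the following statement, which in turn rests on Lemmas 4.2 and 4.3.

**Theorem 4.1.** *Every extreme point of $\mathcal F$ is the occupation measure of*

(i) *an $M$-randomized stationary policy,*

(ii) *a strong $(M,N)$-policy with $N<\infty$.*

**Lemma 4.2.** *An extreme point $Q$ of $\mathcal F$ has index at most $M$.*

**Proof.** Let $\psi$ and $B$ be the proportional policy and the submodel of $Q$, and fix $\phi(y)\in B(y)$ for each $y$. Suppose that the index exceeds $M$. Then there are $M+1$ distinct pairs $(y_j,b_j)$, $j=0,\ldots,M$, with $b_j\in B(y_j)\setminus\{\phi(y_j)\}$.

Let $U_j$ and $W_j$ be the open balls in $\mathbf A(y_j)$ centered at $b_j$ and $\phi(y_j)$. Take their common radius so small that balls with different centers are disjoint. Define a signed measure $\nu_j$ on $\mathbf K$, vanishing at all states other than $y_j$, by

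$$\nu_j(y_j,E)=\psi(W_j|y_j)\,\psi(E\cap U_j|y_j)-\psi(U_j|y_j)\,\psi(E\cap W_j|y_j). \tag{4.1}$$

It has total mass zero and $|\nu_j|(y,\cdot)\le\psi(\cdot|y)$, so $\psi(\cdot|y)\pm\nu_j(y,\cdot)$ are probability distributions. The number $\nu_j(y_i,U_i)$ is zero for $i\ne j$. It is positive for $i=j$, because both centers lie in the support of $\psi(\cdot|y_j)$. Thus $\nu_0,\ldots,\nu_M$ are linearly independent.

Since $|B(y_j)|>1$, we have $Q(y_j)>0$. By Corollary 3.3 there is an epoch $n_j$ with

$$w_j=\beta^{n_j}\,\mathbb P^\psi(x_{n_j}=y_j)>0 .$$

Consider the two policies that use $\psi\pm\nu_j$ at epoch $n_j$ and $\psi$ at all other epochs. The law of the trajectory is affine in the decision rule of any single epoch. Hence their occupation measures average to $Q$, and we may write them as $Q\pm d_j\in\mathcal Q$.

Under the policy with the plus sign, $x_{n_j}$ has the same law as under $\psi$. Given $x_n=y$, the action has law $\psi(\cdot|y)+\mathbf 1\{n=n_j\}\nu_j(y,\cdot)$. Summing over epochs gives

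$$(Q+d_j)(y,\cdot)=(Q+d_j)(y)\,\psi(\cdot|y)+w_j\nu_j(y,\cdot).$$

Subtracting $Q(y,\cdot)=Q(y)\psi(\cdot|y)$, we obtain

$$d_j(y,\cdot)-d_j(y)\,\psi(\cdot|y)=w_j\,\nu_j(y,\cdot),\qquad y\in\mathbf X. \tag{4.2}$$

So a single linear map sends each $d_j$ to $w_j\nu_j$. Therefore $d_0,\ldots,d_M$ are linearly independent.

For $m=1,\ldots,M$, the function $r_m$ is $Q$-integrable, since $r_m\le 0$ and $R_m(Q)\ge c_m$. As $-Q\le d_j\le Q$, it is also $|d_j|$-integrable. The $M$ equations

$$\sum_{j=0}^M t_jR_m(d_j)=0,\qquad m=1,\ldots,M,$$

have $M+1$ unknowns, and thus a solution with $\sum_j|t_j|=1$. Put $d=\sum_jt_jd_j\neq0$. Both $Q+d$ and $Q-d$ are convex combinations of the budgets $Q\pm d_j$, and $R_m(Q\pm d)=R_m(Q)$ for $m=1,\ldots,M$. Hence $Q\pm d\in\mathcal F$, contrary to the extremality of $Q$. ■

**Lemma 4.3.** *Let $Q\in\mathcal Q$ have finite index $k$ and submodel $B$, and choose any $\phi(y)\in B(y)$, $y\in\mathbf X$. There is $N\in\mathbb N_0$ such that*

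$$\frac{\beta^N}{1-\beta}\le Q(y,\phi(y))\qquad\text{whenever }|B(y)|>1. \tag{4.3}$$

*For every such $N$ there is a strong $(k,N)$-policy $\sigma$ with $Q^\sigma=Q$ that follows $\phi$ from epoch $N$ on.*

**Proof.** All sets $B(y)$ are finite. At most $k$ states have $|B(y)|>1$, and at these states $Q(y,a)>0$ for all $a\in B(y)$. So (4.3) holds for large $N$.

Let $\lambda$ denote length. For each $y$, cut $[0,\infty)$ into consecutive intervals $I(y,a)$, $a\in B(y)$, closed on the left and open on the right. The actions $a\ne\phi(y)$ come first, in any order, and receive lengths $Q(y,a)$. The remainder is

$$I(y,\phi(y))=\big[\,Q(y)-Q(y,\phi(y)),\ \infty\big).$$

There are $|B(y)|-1$ cut points, and $\lambda\big(I(y,a)\cap[0,Q(y))\big)=Q(y,a)$ for every $a\in B(y)$.

We define $\sigma$ recursively. The rules $\sigma_0,\ldots,\sigma_{n-1}$ determine the laws of $x_0,\ldots,x_n$, and therefore the intervals

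$$J_n(y)=\big[\,Q^\sigma_n(y),\ Q^\sigma_{n+1}(y)\big),\qquad\text{of length}\quad\beta^n\,\mathbb P^\sigma(x_n=y).$$

If $J_n(y)$ is empty, let $\sigma_n$ choose $\phi(y)$ at $y$. Otherwise set

$$\sigma_n(a|y)=\frac{\lambda\big(I(y,a)\cap J_n(y)\big)}{\lambda\big(J_n(y)\big)},\qquad a\in B(y). \tag{4.4}$$

In either case $\beta^n\,\mathbb P^\sigma(x_n=y,\ a_n=a)=\lambda(I(y,a)\cap J_n(y))$. Summing over epochs gives

$$Q_n^\sigma(y,a)=\lambda\big(I(y,a)\cap[0,Q_n^\sigma(y))\big),\qquad a\in B(y). \tag{4.5}$$

The right side is at most $Q(y,a)$ when $Q^\sigma_n(y)\le Q(y)$, and no action outside $B(y)$ is used. So (3.3) holds, and $Q^\sigma=Q$ by Lemma 3.2. It remains to check (a)–(c).

(a) The policy $\sigma$ uses only actions of $B$, which has index $k$.

(b) By (4.4), $|\operatorname{supp}\sigma_n(\cdot|y)|-1$ is the number of cut points of state $y$ in the interior of $J_n(y)$. For fixed $y$ the intervals $J_n(y)$ are disjoint, and there are $k$ cut points over all states.

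(c) Only states with $|B(y)|>1$ need checking. For such $y$ and $n\ge N$, the equality $Q^\sigma=Q$ and (4.3) give

$$Q(y)-Q_n^\sigma(y)=\sum_{t\ge n}\beta^t\,\mathbb P^\sigma(x_t=y)\le\frac{\beta^N}{1-\beta}\le Q(y,\phi(y)).$$

Hence $J_n(y)\subseteq I(y,\phi(y))$, and $\sigma_n(\phi(y)|y)=1$. ■

**Proof of Theorem 4.1.** By Lemma 4.2, the index is at most $M$. Corollary 3.3 gives (i), and Lemma 4.3 gives (ii). ■

**Proof of Theorem 2.1.** The set $\mathcal F$ contains the occupation measure of every feasible policy. By Lemma 3.1 it is compact, and $R_0$ attains its maximum $c_0\in[-\infty,0]$ on it. The set of maximizers, $\{Q\in\mathcal F:R_0(Q)\ge c_0\}$, is nonempty, compact and convex. By the Krein–Milman theorem it has an extreme point $Q$.

Suppose that $Q=\frac12(Q'+Q'')$ with $Q',Q''\in\mathcal F$. The values $R_0(Q')$ and $R_0(Q'')$ are at most $c_0$ and average to $c_0$, so both equal $c_0$. This holds also when $c_0=-\infty$. Thus $Q'=Q''=Q$, and $Q$ is extreme in $\mathcal F$.

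The two policies of Theorem 4.1 have occupation measure $Q$. They are therefore feasible and have value $c_0$, which no feasible policy exceeds. ■

The multi-criteria version, Theorem 4.1 in Feinberg and Shwartz (1996), follows at once. Write $V=(V_0,\ldots,V_M)$. A policy $\pi$ is *Pareto optimal* if the coordinatewise inequality $V(\sigma)\ge V(\pi)$ forces $V(\sigma)=V(\pi)$.

**Corollary 4.4.** *If $\pi$ is Pareto optimal, then $V(\pi)$ is attained by an $M$-randomized stationary policy and by a strong $(M,N)$-policy with $N<\infty$.*

**Proof.** Apply Theorem 2.1 with $c_m=V_m(\pi)$, omitting the constraints for which this value is $-\infty$. Since $\pi$ is feasible, every optimal policy $\sigma$ satisfies $V(\sigma)\ge V(\pi)$, and hence $V(\sigma)=V(\pi)$. ■

## 5. Computation in Finite Models.

When $\mathbf X$ and $\mathbf A$ are finite, $\mathcal F$ is a polytope, and the proof yields an optimal strong $(M,N)$-policy in three steps.

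**Step 1.** Find a vertex $Q$ of $\mathcal F$ that maximizes $R_0$.

**Step 2.** Choose $\phi(y)\in B(y)$, form the intervals $I(y,a)$, and take the least $N$ satisfying (4.3).

**Step 3.** Starting from $s_0=0$, compute for $n=0,\ldots,N-1$

$$s_{n+1}(y)=\mathbf 1\{y=x\}+\beta\sum_{z\in\mathbf X}\sum_{a\in B(z)}p(y|z,a)\,\lambda\big(I(z,a)\cap[0,s_n(z))\big).$$

For $n<N$, define $\sigma_n$ as in (4.4), with $J_n(y)=[s_n(y),s_{n+1}(y))$. Use $\phi$ where this interval is empty and at all epochs $n\ge N$.

**Remark 5.1.** By (3.1) and (4.5), $s_n(y)=Q_n^\sigma(y)$, so the output is the policy of Lemma 4.3. Only one linear program is solved. The algorithm in Section 6 of Feinberg and Shwartz (1996) solves two, followed by finite-horizon linear programs of increasing length until the optimal value is reached.

**Remark 5.2.** For given $Q$ and $\phi$, condition (4.3) cannot be weakened in general. In a model with one state, any policy that follows $\phi$ from epoch $N$ spends at least $\beta^N/(1-\beta)$ on the action $\phi(x)$.

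## APPENDIX

We use the following standard facts; see Aliprantis and Border (2006). Here $S$ is a compact metric space, and the space $C(S)^*$ of finite signed Borel measures on $S$ carries the weak\* topology.

(A1) For $L<\infty$, the nonnegative measures on $S$ of mass at most $L$ form a compact set. Any product of such sets is compact (Banach–Alaoglu and Tychonoff).

(A2) If $f:S\to[0,\infty]$ is lower semicontinuous, then so is $\mu\mapsto\int f\,d\mu$ on the finite nonnegative measures on $S$.

(A3) A nonempty compact convex subset of a Hausdorff locally convex space has an extreme point (Krein–Milman).

**Proof of Lemma 3.1.** Identify $Q$ with the family $(Q(y,\cdot))_{y\in\mathbf X}$ in the Hausdorff locally convex space $\prod_yC(\mathbf A(y))^*$. Let $\mathcal C$ be the set of families of nonnegative measures, each of mass at most $(1-\beta)^{-1}$. It contains $\mathcal Q$ and is compact by (A1).

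If $f:\mathbf K\to[0,\infty]$ is lower semicontinuous in $a$, then

$$Q\mapsto\int_{\mathbf K}f\,dQ=\sum_{y\in\mathbf X}\int_{\mathbf A(y)}f(y,a)\,Q(y,da)$$

is lower semicontinuous on $\mathcal C$, because by (A2) it is a sum of nonnegative lower semicontinuous functions. Taking $f=-r_m$ shows that $R_m$ is upper semicontinuous. Taking $f=1$ and $f=p(y|\cdot)$ shows that $Q(\mathbf K)$ and $PQ(y)$ are lower semicontinuous in $Q$. Since $Q\mapsto Q(y)$ is continuous, each inequality in (3.2) defines a closed convex subset of $\mathcal C$. The intersection of these subsets is $\mathcal Q$. ■
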